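# Consensus Ranking Distributions: A Short Proof of the Generalization Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article we give a short proof of the main statistical result of Clémençon & Irurozki (2026), a bound on the Wasserstein distortion of a consensus ranking distribution (CRD) whose partition is learned from data. The proof rests on one observation: inserting a ranking into a cell increases the unnormalized empirical criterion by an amount between zero and the diameter of the cell. The resulting bound holds for every metric and every sample size, and needs no lower bound on the cell probabilities. The original statement contains a misplaced square root, and we show that it is false as printed. Our bound implies the corrected statement in full generality, and the printed one for every metric of diameter at most 2.

## 1. Introduction

A single median describes a heterogeneous population of rankings poorly. Clémençon & Irurozki (2026), referred to as [CI] below, partition the symmetric group instead and keep one median per cell, weighted by the probability of the cell. The partition is selected by minimizing an empirical measure of within-cell dispersion. Their main guarantee, Proposition 2 therein, bounds the distortion incurred by this choice.

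The difficulty is that the criterion has random denominators, the numbers of observations in the cells. The argument in [CI] handles them in five steps. It introduces an auxiliary $U$-statistic with deterministic denominators, applies Hoeffding's inequality for $U$-statistics, shows that every cell probably receives two observations, controls the cell frequencies, and returns to the original criterion through a Taylor expansion of $1/x$. This route requires a lower bound on the cell probabilities and a minimal sample size.

In this article, we show that none of these steps is needed. The criterion is stable under insertion of an observation, however few points the cell contains, and its expectation can be computed exactly. One application of the bounded differences inequality and one union bound then complete the proof.

Section 2 sets out the statement of [CI], the correction it requires and related work. Section 3 contains the entire proof of the main result. Section 4 shows that the correction is unavoidable, and Section 5 concludes. The Appendix contains the counterexample and treats CRDs whose medians and weights are also estimated.

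## 2. Background and Preliminaries

Throughout, $d$ is a metric on $\mathfrak S_n$ with diameter $D$, and $\Sigma_1,\dots,\Sigma_N$ are independent rankings with law $P$ and empirical distribution $\widehat P_N$. The Wasserstein distance $W_d(P,Q)$ is the minimum of $\mathbb E[d(\Sigma,\Sigma')]$ over all couplings $(\Sigma,\Sigma')$ of $P$ and $Q$. The Kendall distance $d_\tau$ counts the pairs of items on which two rankings disagree.

### 2.1 Local Medians and Empirical Partitions

For $\mathcal C\subset\mathfrak S_n$ with $P(\mathcal C)>0$, let $\Sigma,\Sigma'$ be independent draws from the conditional law $P_{\mathcal C}$. A *local median* $\sigma^*_{\mathcal C}$ is any minimizer of $\sigma\mapsto\mathbb E[d(\Sigma,\sigma)]$ over $\mathfrak S_n$, and the *local variability* is $V'(\mathcal C)=\mathbb E[d(\Sigma,\Sigma')]/2$. If $P(\mathcal C)=0$, we set $V'(\mathcal C)=0$ and choose $\sigma^*_{\mathcal C}$ arbitrarily. A partition $\mathcal P$ of $\mathfrak S_n$ defines a CRD and a dispersion criterion:
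$$
P_{\mathcal P}=\sum_{\mathcal C\in\mathcal P}P(\mathcal C)\,\delta_{\sigma^*_{\mathcal C}},
\qquad
\mathcal E'(\mathcal P)=\sum_{\mathcal C\in\mathcal P}P(\mathcal C)V'(\mathcal C).
$$

For a list $S$ of $m$ rankings, repetitions allowed, let $b(S)$ be the average of its $\binom m2$ pairwise distances, with $b(S)=0$ if $m\le1$. Put $f(S)=m\,b(S)/2$. Let $S_{\mathcal C}$ be the list of the $N_{\mathcal C}$ observations lying in $\mathcal C$. The empirical criterion is
$$
\widehat{\mathcal E}'_N(\mathcal P)=\frac1N\sum_{\mathcal C\in\mathcal P}f(S_{\mathcal C}).\tag{1}
$$
The criterion written in [CI] is exactly twice (1), so the two have the same minimizers.

Fix a collection $\Pi_K$ of $M$ partitions with $K$ cells each, and let $\gamma\le D$ be the largest diameter of any of their cells. We denote by $\widehat{\mathcal P}_N$ any minimizer of (1) over $\Pi_K$, and by $\mathcal P^*$ a fixed minimizer of $\mathcal E'$ over $\Pi_K$.

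Proposition 2 of [CI] assumes that all cells have probability at least $\chi>0$ and that
$$
N\ge\max\Big\{\log(8K/\delta),\ \big(1+\sqrt{\log(4K/\delta)/2}\big)/\chi\Big\}.\tag{2}
$$
It asserts that, for a universal constant $C$ and with probability at least $1-\delta$,
$$
\frac{W_d(P,P_{\widehat{\mathcal P}_N})}2\le\mathcal E'(\widehat{\mathcal P}_N)\le\mathcal E'(\mathcal P^*)
+2\kappa\sqrt{\frac{\log(4M/\delta)}N}
+2C\frac{KD}{\chi^2}\sqrt{\frac{\log(8K/\delta)}{2N}}.\tag{3}
$$

**Remark 1 (The coefficient $\kappa$).** The *printed* statement has $\kappa=\sqrt{\gamma/\chi}$, which does not scale linearly with $d$ as the other terms do. It is derived in [CI] from the tail bound $2\exp(-Nt^2\chi^2/\gamma^2)$, whose inversion actually gives $\kappa=\gamma/\chi$. We call (3) with $\kappa=\gamma/\chi$ the *corrected* statement.

### 2.2 Bounded Differences and Dispersion Criteria

The only concentration result we use is the following.

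**Bounded differences inequality** (McDiarmid, 1989). Let $Z$ be a real function of $N$ independent random variables that changes by at most $c>0$ when any one of them is replaced. Then, for all $t>0$,
$$
\mathbb P\{Z-\mathbb E Z\ge t\}\le\exp\big(-2t^2/(Nc^2)\big).\tag{4}
$$

Related criteria have been studied before; see, e.g., Bubeck & von Luxburg (2009) for empirical minimization over partitions. Two lines of work are particularly close to our argument.

**Gini statistics.** Combining (4) with a bias estimate is a known strategy, used by De Rosa (2016, Theorem 2) for the Gini splitting index. The closest work is Zhang et al. (2019), where twice the statistic (1) appears inside the empirical Gini distance covariance. For kernel-induced distances and classes with more than two observations, they compute the mean of that covariance by conditioning on the class sizes, and prove a sub-Gaussian tail bound (Theorem 4 therein). We use the same conditioning, keeping track of the cells that contain a single observation.

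**Update formulas.** Li & Rizzo (2017, Section 2.1) compute how the within-cluster energy changes when one point is moved, in order to design a clustering algorithm. Identity (5) below is the analogue for the normalization (1). Here it gives stability for every metric, with no need to distinguish whether a replaced observation changes cells.

## 3. Learning CRDs: A Direct Analysis

We first establish two elementary properties of the criterion (1), and then deduce the generalization bound.

### 3.1 Stability and Bias of the Criterion

**Lemma 1 (Stability and bias).** *Let $\mathcal P\in\Pi_K$.*

*(i) Replacing one observation changes $\widehat{\mathcal E}'_N(\mathcal P)$ by at most $\gamma/N$.*

*(ii) We have $0\le\mathcal E'(\mathcal P)-\mathbb E[\widehat{\mathcal E}'_N(\mathcal P)]\le K\gamma/(2N)$.*

*Proof.* (i) Insert $x\in\mathcal C$ into a list $S$ of $m\ge1$ points of the cell $\mathcal C$. Let $a\le\gamma$ be the average distance from $x$ to the entries of $S$, and let $b=b(S)$. Then
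$$
f(S,x)-f(S)=\frac{\binom m2b+ma}{m}-\frac{mb}2=a-\frac b2.\tag{5}
$$
Averaging $d(y,z)\le d(x,y)+d(x,z)$ over the pairs of $S$ gives $b\le2a$, so this increment lies in $[0,\gamma]$. For $m=0$ the increment is zero. Hence, when $N-1$ observations are held fixed, all possible values of $\sum_{\mathcal C}f(S_{\mathcal C})$ lie in one interval of length $\gamma$.

(ii) Condition on the cell to which each observation belongs. The entries of $S_{\mathcal C}$ are then independent with law $P_{\mathcal C}$. So $f(S_{\mathcal C})$ has conditional mean $N_{\mathcal C}V'(\mathcal C)$, except that it vanishes when $N_{\mathcal C}=1$. Since $\mathbb E N_{\mathcal C}=NP(\mathcal C)$,
$$
\mathcal E'(\mathcal P)-\mathbb E[\widehat{\mathcal E}'_N(\mathcal P)]=\frac1N\sum_{\mathcal C\in\mathcal P}V'(\mathcal C)\,\mathbb P\{N_{\mathcal C}=1\}.
$$
Each of the $K$ summands lies in $[0,\gamma/2]$. ∎

### 3.2 Statistical Guarantees

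**Proposition 1 (Generalization bound).** *For all $N\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$, every minimizer $\widehat{\mathcal P}_N$ of (1) over $\Pi_K$ satisfies*
$$
\frac{W_d(P,P_{\widehat{\mathcal P}_N})}2\le\mathcal E'(\widehat{\mathcal P}_N)\le\mathcal E'(\mathcal P^*)+\gamma\sqrt{\frac{2\log(M/\delta)}N}+\frac{K\gamma}{2N}.\tag{6}
$$

*Proof.* For the first inequality, send each ranking to the median of its cell, as in [CI]. A median of $P_{\mathcal C}$ does at least as well on average as an independent draw from $P_{\mathcal C}$, whose cost is $2V'(\mathcal C)$. Thus $W_d(P,P_{\mathcal P})\le2\mathcal E'(\mathcal P)$ for every $\mathcal P$.

The second inequality is trivial if $\gamma=0$. Otherwise, put $t=\gamma\sqrt{2\log(M/\delta)/N}$ and fix $\mathcal P\in\Pi_K$ with $\mathcal E'(\mathcal P)>\mathcal E'(\mathcal P^*)+t+K\gamma/(2N)$. By Lemma 1, the variable
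$$
Z=\widehat{\mathcal E}'_N(\mathcal P^*)-\widehat{\mathcal E}'_N(\mathcal P)
$$
has mean less than $-t$ and satisfies (4) with $c=2\gamma/N$. The partition $\mathcal P$ can minimize (1) only if $Z\ge0$, which has probability at most $\exp(-Nt^2/(2\gamma^2))=\delta/M$. There are at most $M$ such partitions. ∎

**Recovering the original bound.** Since $\gamma\le D$, $\chi\le1$ and $\log(8K/\delta)\ge2$, the last term of (6) is at most the last term of (3) with $C=1/4$. Therefore (6) implies (3) whenever $\kappa\ge\gamma/\sqrt2$. This has two consequences.

- The corrected statement, $\kappa=\gamma/\chi$, always holds, with $C=1/4$ and without condition (2).
- The printed statement, $\kappa=\sqrt{\gamma/\chi}$, holds whenever $\gamma\chi\le2$. This covers every metric with $D\le2$, such as the normalized Kendall distance.

## 4. Necessity of the Correction

The printed statement cannot be proved in general. It already fails for the unnormalized Kendall distance and trees with a single split, the simplest nontrivial partitions built by the COAST algorithm of [CI].

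**Proposition 2 (Counterexample).** *Let $C>0$, $d=d_\tau$, $K=2$, $\chi=1/3$ and $\delta=1/2$. There exist $n$, $P$, a sample size $N$ satisfying (2), and a collection $\Pi_2$ with the following properties. Each partition is defined by one pairwise comparison and has cells of probability at least $\chi$. With probability greater than $\delta$, there is a minimizer $\widehat{\mathcal P}_N$ for which $W_d(P,P_{\widehat{\mathcal P}_N})/2$ exceeds the right-hand side of (3) with $\kappa=\sqrt{\gamma/\chi}$.*

The construction, detailed in the Appendix, offers so many uninformative splits that one of them is likely to coincide with the informative split on the whole sample.

## 5. Conclusion and Perspectives

The generalization bound for CRDs follows from the insertion identity (5), an exact bias formula and the bounded differences inequality. Rare cells need no separate treatment, since the total bias is at most $K\gamma/(2N)$. The proof of Proposition 1 uses no property of permutations, so it applies unchanged to any finite metric space, for instance a space of partial rankings.

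## A. Technical Proofs

Nothing in this Appendix is used in the proof of Proposition 1.

### Proof of Proposition 2

Choose $N\ge7$, which ensures (2), large enough that
$$
36C\sqrt{\log(32)/(2N)}<1/6.\tag{7}
$$
Put $m=2^N$ and $n=r+2m$, where $r\ge2$ will be taken large. Divide the items into consecutive blocks: $B_0$ of size $r$, and $B_1,\dots,B_m$ of size 2. For $x=(x_0,\dots,x_m)\in\{0,1\}^{m+1}$, let $\sigma_x$ be the permutation that fixes $B_j$ pointwise if $x_j=0$ and reverses it if $x_j=1$.

Let $P$ be the law of $\sigma_X$, where the $X_j$ are independent Bernoulli variables, with parameter $1/3$ for $j=0$ and $1/2$ for $j\ge1$. Let $\mathcal P_j$ split $\mathfrak S_n$ according to the relative order of the first two items of $B_j$, and take $\Pi_2=\{\mathcal P_0,\dots,\mathcal P_m\}$. All cells have probability at least $1/3$, and $\mathcal E'(\mathcal P^*)\le\mathcal E'(\mathcal P_0)=m/4$.

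*An uninformative split is often a minimizer.* Given the $N$ observed values of $X_0$, each $X_j$ with $j\ge1$ reproduces all of them with probability $2^{-N}$, independently over $j$. At least one does so with probability
$$
1-(1-2^{-N})^{m}\ge1-e^{-1}>1/2.
$$
For such a $j$, the partitions $\mathcal P_j$ and $\mathcal P_0$ divide the sample identically, so (1) takes the same value on both. On this event $\mathcal P_0$ cannot be the unique minimizer, and hence some partition with index at least 1 is a minimizer.

*Its distortion is large.* Fix $j\ge1$ and a cell of $\mathcal P_j$. Conditioning on this cell leaves the law of $X_0$ unchanged. The conditional expected Kendall distance to a ranking is a sum over pairs of items, and some $\sigma_x$ with $x_0=0$ minimizes all its terms simultaneously. Every local median must therefore minimize each term. In particular it orders $B_0$ increasingly, since each pair in $B_0$ is so ordered with probability $2/3$. As $\sigma_X$ reverses $B_0$ with probability $1/3$,
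$$
\frac{W_d(P,P_{\mathcal P_j})}2\ge\frac16\binom r2.
$$

*The printed bound is smaller.* Let $r\to\infty$ with $N$ and $m$ fixed. Then $D=\binom n2\sim\binom r2$ and $\sqrt{\gamma/\chi}=O(r)$. The right-hand side of (3), divided by $\binom r2$, thus tends to the left-hand side of (7). It is less than $1/6$ for large $r$. ∎

### CRDs with Estimated Medians and Weights

For $\mathcal C\in\widehat{\mathcal P}_N$, let $\widehat\sigma_{\mathcal C}\in\mathfrak S_n$ minimize the sum of the distances to the entries of $S_{\mathcal C}$, the choice being arbitrary if this list is empty. The fully empirical CRD is
$$
\widehat Q=\sum_{\mathcal C\in\widehat{\mathcal P}_N}\widehat P_N(\mathcal C)\,\delta_{\widehat\sigma_{\mathcal C}}.
$$

**Proposition 3 (Fully empirical CRD).** *Let $n\ge2$ and $d=d_\tau$, so that $D=\binom n2$. For $N\ge1$ and $\delta\in(0,1)$, set*
$$
u=\sqrt{\frac{\log(2/\delta)}{2N}},\qquad s=\sqrt{\frac{K\log2+\log(4DM/\delta)}{2N}}.
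$$
*With probability at least $1-\delta$, we have $W_d(P,\widehat Q)/2\le\mathcal E'(\mathcal P^*)+\gamma u+Ds$.*

*Proof.* For $i<j$, let $H_{ij}=\{\sigma:\sigma(i)<\sigma(j)\}$. Consider the sets $U$ and $U\triangle H_{ij}$, where $U$ is a possibly empty union of cells of a single partition in $\Pi_K$. There are at most $2^K(D+1)M\le2^{K+1}DM$ of them. By (4) with $c=1/N$ and a union bound, with probability at least $1-\delta/2$ every such set $A$ satisfies $P(A)\le\widehat P_N(A)+s$. By (4) and Lemma 1, with probability at least $1-\delta/2$,
$$
\widehat{\mathcal E}'_N(\widehat{\mathcal P}_N)\le\widehat{\mathcal E}'_N(\mathcal P^*)\le\mathcal E'(\mathcal P^*)+\gamma u.\tag{8}
$$
Fix a sample for which both events occur.

Let $q$ send each cell $\mathcal C\in\widehat{\mathcal P}_N$ to $\widehat\sigma_{\mathcal C}$. Then $\widehat Q=\widehat P_N\circ q^{-1}$, and we put $Q=P\circ q^{-1}$. Every preimage under $q$ is a union of cells, so the total variation distance between $Q$ and $\widehat Q$ is at most $s$. Leaving their common mass in place gives $W_d(Q,\widehat Q)\le Ds$.

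The rankings $\sigma$ and $q(\sigma)$ disagree on $(i,j)$ exactly when $\sigma\in q^{-1}(H_{ij})\triangle H_{ij}$. Hence
$$
W_d(P,Q)\le\sum_{i<j}P\big(q^{-1}(H_{ij})\triangle H_{ij}\big)
\le\frac1N\sum_{k=1}^Nd(\Sigma_k,q(\Sigma_k))+Ds
\le2\widehat{\mathcal E}'_N(\widehat{\mathcal P}_N)+Ds.
$$
For the last step, compare $\widehat\sigma_{\mathcal C}$ with a uniformly chosen entry of a nonempty list $S_{\mathcal C}$. The expected sum of the distances from that entry to the list is $(N_{\mathcal C}-1)\,b(S_{\mathcal C})\le2f(S_{\mathcal C})$. The triangle inequality for $W_d$ and (8) finish the proof. ∎

**Remark 2 (Comparison with Proposition 3 of [CI]).** The remainder in that proposition is a sum of four nonnegative terms, once a plus sign missing at a line break is restored. Two of them are
$$
\frac D2\sqrt{\frac{6\log(4DKM/\delta)}{(1+\chi)N}}
\qquad\text{and}\qquad
2C\frac{KD}{\chi^2}\sqrt{\frac{\log(24K/\delta)}{2N}}.
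$$
The first is at least $D\sqrt{\log(4DM/\delta)/(2N)}$. With $C=1$, the second is at least $\gamma u+D\sqrt{K\log(2)/(2N)}$. Their sum is thus at least $\gamma u+Ds$. For the Kendall distance, the bound of [CI] on $W_d(P,\widehat Q)$ in terms of $\mathcal E'(\mathcal P^*)$ therefore follows with its printed coefficients.

The intermediate inequality $W_d(P,\widehat Q)/2\le\mathcal E'(\widehat{\mathcal P}_N)$ displayed there must be omitted. It fails for the uniform law on $\mathfrak S_2$, the partition into singletons and any odd $N$.
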